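# Fixed points of weighted Legendre-Fenchel conjugates in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a Hilbert space, the $r$-conjugate transform $f\mapsto(f+\frac1{2r}\|\cdot\|^2)^*$, $r>0$, has exactly one fixed point. We ask what happens when the quadratic term is replaced by an arbitrary proper function $g$. If $g$ decreases at most linearly, with rate $\sigma$, we show that fixed points exist and that any two of them differ by at most $\sigma^2/8$. In particular, there is exactly one when $g$ is bounded from below. When $g$ is convex and lower semicontinuous, the bound $\sigma^2/8$ is always attained and we describe all the fixed points. For such a function on the real line with $\sigma>0$, they form the injective hull of a suitably metrized circle. In infinite dimensions, every superlinear rate of decrease allows a function $g$ with no fixed point.

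**Keywords.** Legendre-Fenchel transform, $r$-conjugate, fixed point, proximal sequence, injective hull, prox-regular set.

## 1 Introduction

The subject of this paper is the equation
$$f=(f+g)^*,\tag{1.1}$$
where the *weight* $g$ is a given proper function on a Hilbert space $X$. In their work on the separation of prox-regular sets, S. Adly, F. Nacry and L. Thibault [1] introduced the $r$-conjugate $f^{*,r}:=(f+\frac1{2r}\|\cdot\|^2)^*$. They proved that it has a unique fixed point ([1, Proposition 3.5]), which extends J.J. Moreau's theorem [11] for $g=0$. They also attached to each set $S$ the function $\varphi_{S,r}$, which is the conjugate of $\frac1{2r}\|\cdot\|^2$ with the supremum restricted to $S$. It is then natural to ask whether the fixed point property survives such a restriction and, more generally, which feature of the weight is responsible for it.

The relevant quantity turns out to be the linear rate of decrease
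$$\sigma(g):=\inf\{s\ge0:\ g+s\|\cdot\|\text{ is bounded from below}\}\in[0,+\infty].$$
If $\sigma(g)<+\infty$, we prove with no convexity or continuity assumption that (1.1) has solutions, and that they form a set of diameter at most $\sigma(g)^2/8$ for the uniform distance. If $g$ is convex and lower semicontinuous, the diameter is exactly
$$\tfrac18\,d(0,\operatorname{dom}g^*)^2 .$$
When this number is positive, we parametrize the solutions isometrically by their limits at infinity, which are functions on a cylinder built from $g$. Finally, in infinite dimensions, no superlinear lower bound on $g$ guarantees a solution.

To our knowledge, (1.1) has been studied before only for special weights. Besides [1, 11], the closest works are [10] and [8]. I. Molchanov [10, Section 5] constructs a solution as a continued fraction, for nonnegative convex weights on $\mathbb R^d$ subject to quadratic bounds. The analogous equation for convex bodies is treated in [10, 13]. A.N. Iusem, D. Reem and S. Reich [8] study a family of equations which covers the linear weights. They leave open whether the solutions of $f=f^*(\cdot+c)$ with $c\neq0$, and of $f=\tau f^*$ with $0<\tau\ne1$, are unique, and they suspect that uniqueness can fail. We confirm this in both cases.

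Section 2 collects the tools that we need. Existence and the diameter estimate are proved in Theorem 3.1 of Section 3. Section 4 deals with convex weights, for which Theorem 4.1 gives the classification and Theorem 4.2 the exact diameter. Section 5 is devoted to superlinear decrease. It contains the nonexistence result (Theorem 5.1), the case of the $r$-conjugate with $r<0$ (Proposition 5.1) and the application to [8] (Corollary 5.1).

## 2 Notation and preliminaries

In all that follows, $X\ne\{0\}$ is a real Hilbert space, $\overline{\mathbb R}:=[-\infty,+\infty]$ and $t^+:=\max\{t,0\}$. For a nonempty set $S\subset X$, we write $d_S=d(\cdot,S)$ for its distance function and $\psi_S$ for its indicator function, which equals $0$ on $S$ and $+\infty$ elsewhere. Sets of real-valued functions always carry the uniform distance $\|u-v\|_\infty:=\sup|u-v|$, which may be infinite.

A nonempty closed set $S$ is *$r$-prox-regular* if the open ball $B(x+rv,r)$ misses $S$ for each $x\in S$ and each unit proximal normal $v$ to $S$ at $x$ (see [1, Section 2]). This obviously holds when distinct points of $S$ are at distance at least $2r$.

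### 2.1 Conjugates and subdifferentials

Let $\Gamma_0(X)$ be the set of proper lower semicontinuous convex functions on $X$, and let $h^*(q):=\sup_x(\langle q,x\rangle-h(x))$. We use the following classical facts (see, e.g., [5]).

(A) A real-valued function in $\Gamma_0(X)$ is continuous and has a subgradient at every point.

(B) If $h\in\Gamma_0(X)$, then $h^*\in\Gamma_0(X)$, $h^{**}=h$ and
$$q\in\partial h(x)\iff x\in\partial h^*(q)\iff h(x)+h^*(q)=\langle q,x\rangle .$$

(C) If $f,h\in\Gamma_0(X)$ and $f$ is real-valued, then $\partial(f+h)=\partial f+\partial h$ and $(f+h)^*(q)=\inf_{q'}\big(f^*(q-q')+h^*(q')\big)$.

(D) For $h\in\Gamma_0(X)$ and $x\in X$, there is a unique point $z=:\operatorname{prox}_h(x)$ with $x-z\in\partial h(z)$.

We also use an elementary fact on real sequences.

(E) If $a_k\le a_{k+1}+\varepsilon_k$ for all $k\ge0$, with $\varepsilon_k\geq 0$ summable, then $(a_k)$ has a limit $a\in\,]-\infty,+\infty]$ and $a_0\le a+\sum_k\varepsilon_k$.

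### 2.2 Hyperconvexity and extremal functions

A metric space is *hyperconvex* if every nonempty family of closed balls $B[a_i,r_i]$ with $d(a_i,a_j)\le r_i+r_j$ has a common point.

**Definition 2.1** *Let $M$ be a nonempty set and let $\Lambda:M\times M\to\mathbb R$ be symmetric and null on the diagonal. A function $\omega:M\to\mathbb R$ is called extremal if*
$$\omega(a)=\sup_{a'\in M}\big(\Lambda(a,a')-\omega(a')\big)\quad\text{for all }a\in M.$$
*The set of extremal functions is denoted by $\mathcal E(M,\Lambda)$.*

Extremal functions are nonnegative, and two of them coincide as soon as one is below the other. When $\Lambda$ is a metric, $\mathcal E(M,\Lambda)$ is J.R. Isbell's *injective hull* of $(M,\Lambda)$ ([7]).

## 3 Weighted conjugates and their fixed points

We first give a meaning to (1.1) for functions with infinite values.

**Definition 3.1** *A weight is a function $g:X\to\mathbb R\cup\{+\infty\}$ whose domain $D:=\{g<+\infty\}$ is nonempty. For $f:X\to\overline{\mathbb R}$, we set*
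$$T_gf(x):=\sup_{y\in D}\big(\langle x,y\rangle-g(y)-f(y)\big)\quad\text{for all }x\in X,$$
*and we denote by $\operatorname{Fix}(g)$ the set of all $f:X\to\overline{\mathbb R}$ such that $T_gf=f$.*

M. Marques Alves and B.F. Svaiter [9] showed that a conjugation defined by a symmetric coupling always has a fixed point. The coupling $\langle x,y\rangle-g(y)$ is not symmetric in general, and Theorem 5.1 will show that existence can indeed fail.

The function $T_gf$ depends only on $f|_D$. Taking $y=x$ in its definition suggests comparing a fixed point with
$$b(x):=\tfrac12\big(\|x\|^2-g(x)\big),\qquad x\in D.$$
Accordingly, for $x,y\in D$ we put
$$\gamma(x,y):=\langle x,y\rangle-g(y)-b(x)-b(y)=\tfrac12\big(g(x)-g(y)-\|x-y\|^2\big).\tag{3.1}$$
Assume that
$$g+\alpha\|\cdot\|^2\ \text{ is bounded from below for some }\alpha<1,\tag{3.2}$$
as is the case when $\sigma(g)<+\infty$. Then $T_gb$ is finite on $X$. Hence the formula
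$$Pw(x):=\sup_{y\in D}\big(\gamma(x,y)-w(y)\big)^+$$
defines a self-map $P$ of the set $W$ of functions $w:D\to[0,+\infty[$. The map $P$ reverses the order and is nonexpansive.

**Lemma 3.1** *Let $g$ be a weight satisfying (3.2). The following hold.*

(a) *A function $w:D\to\mathbb R$ belongs to $W$ and satisfies $Pw=w$ if and only if*
$$w(x)=\sup_{y\in D}\big(\gamma(x,y)-w(y)\big)\quad\text{for all }x\in D.\tag{3.3}$$

(b) *Every $f\in\operatorname{Fix}(g)$ is real-valued, convex and continuous. The map $f\mapsto f|_D-b$ is an isometry from $\operatorname{Fix}(g)$ onto the set of fixed points of $P$.*

**Proof.** (a) Since $\gamma(x,x)=0$, (3.3) implies $w\ge0$, and then $Pw=w$. Conversely, let $Pw=w$. Equality (3.3) is clear if $w(x)>0$. If $w(x)=0$, all the terms in the supremum are nonpositive and the term $y=x$ vanishes.

(b) Let $f=T_gf$. If $f(y)=-\infty$ for some $y\in D$, then $T_gf\equiv+\infty$, which is absurd. The choice $y=x$ therefore gives $f\ge b$ on $D$, whence $f\le T_gb<+\infty$ on $X$. So $f$ is a finite supremum of continuous affine functions, and (A) applies. By (3.1), $w:=f|_D-b$ satisfies (3.3).

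Conversely, if $w$ satisfies (3.3), then $f:=T_g(b+w)$ equals $b+w$ on $D$, so $T_gf=f$. Finally, for $f_1,f_2\in\operatorname{Fix}(g)$ we have $\|f_1-f_2\|_\infty=\|T_gf_1-T_gf_2\|_\infty\le\sup_D|f_1-f_2|$. ■

The positive part in the definition of $P$ does not affect the fixed points, but it does affect the iterates. The transform $T_0$ is an involution of $\Gamma_0(X)$, whereas the iterates of $P$ forget their starting point, up to a constant.

**Lemma 3.2** *Let $g$ be a weight and let $s\ge0$ be such that $g+s\|\cdot\|$ is bounded from below. For $x\in D$, set $m_s(x):=\sup_{y\in D}\big(g(x)-g(y)-s\|x-y\|\big)\in[0,+\infty[$. Then, for all $u,v\in W$ and $n\ge1$,*
$$|P^nu(x)-P^nv(x)|\le\frac{s^2}8+\frac{m_s(x)}{2n}.$$

**Proof.** Let $\varepsilon>0$, and suppose that $Pu'(x')>Pv'(x')+\varepsilon$ for some $u',v'\in W$ and $x'\in D$. Then there is $y\in D$ such that
$$\gamma(x',y)-u'(y)>Pv'(x')+\varepsilon\ge\big(\gamma(x',y)-v'(y)\big)^++\varepsilon .$$
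It follows that $\gamma(x',y)>\varepsilon$ and $v'(y)-u'(y)>\varepsilon$.

Assume now that $|P^nu(x)-P^nv(x)|>\varepsilon$. Using the above observation $n$ times, we find $x_0=x,x_1,\dots,x_n$ in $D$ with $\gamma(x_k,x_{k+1})>\varepsilon$ for all $k<n$. Put $d_k:=\|x_k-x_{k+1}\|$. Summing these inequalities, we obtain
$$2n\varepsilon<g(x)-g(x_n)-\sum_{k<n}d_k^2\le m_s(x)+\sum_{k<n}(sd_k-d_k^2)\le m_s(x)+\frac{ns^2}4 .$$
The estimate follows. ■

An *interval* is a set $[u,v]:=\{w\in W:u\le w\le v\}$ with $u\le v$ in $W$. We call it *invariant* if $P$ maps it into itself. The next proof adapts the minimality argument for nonexpansive maps in spaces with a supremum norm, which goes back to R. Sine [14] and P.M. Soardi [15] (see also J.-B. Baillon [4]). Our intervals may be unbounded, and Lemma 3.2 supplies the missing bound.

**Lemma 3.3** *If $\sigma(g)<+\infty$, then every invariant interval contains a fixed point of $P$.*

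**Proof.** The intersection of a chain of invariant intervals is an invariant interval. By Zorn's lemma, the given interval contains a minimal invariant interval $[u,v]$. The interval $[Pv,Pu]$ lies in $[u,v]$ and contains $P([u,v])$, so it is invariant. Hence $Pv=u$ and $Pu=v$. Letting $n\to\infty$ in Lemma 3.2, we see that $\delta:=\|u-v\|_\infty$ is finite. The set
$$I:=\{w\in[u,v]:\ \|w-u\|_\infty\le\delta/2,\ \|w-v\|_\infty\le\delta/2\}$$
is an interval containing $(u+v)/2$. It is invariant, because $P$ is nonexpansive and exchanges $u$ and $v$. By minimality $u\in I$, so $\delta=0$ and $Pu=u$. ■

We can now prove the first main result.

**Theorem 3.1** *Let $g$ be a weight with $\sigma(g)<+\infty$. The following hold.*

(a) *The set $\operatorname{Fix}(g)$ is a nonempty hyperconvex set of continuous convex functions, and*
$$\operatorname{diam}\operatorname{Fix}(g)\le\frac{\sigma(g)^2}8 .$$

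(b) *If $g$ is bounded from below, then $T_g$ has exactly one fixed point $f$, and*
$$|f(x)-b(x)-P^n0(x)|\le\frac{g(x)-\inf g}{2n}\quad\text{for all }x\in D,\ n\ge1.$$

**Proof.** By Lemma 3.1, we may work with the fixed points of $P$. The interval $[0,P0]$ is invariant, so Lemma 3.3 gives existence. To bound the diameter, apply Lemma 3.2 to two fixed points, let $n\to\infty$, and then let $s\downarrow\sigma(g)$.

Consider fixed points $w_i$ and radii $r_i\geq0$ with $\|w_i-w_j\|_\infty\le r_i+r_j$. The functions $w\in W$ satisfying $\|w-w_i\|_\infty\le r_i$ for all $i$ form the nonempty interval $[\sup_i(w_i-r_i)^+,\inf_i(w_i+r_i)]$. This interval is invariant, so it contains a fixed point. This proves (a).

Assertion (b) follows from (a) and Lemma 3.2 with $s=0$. ■

In particular, the fixed point property of the $r$-conjugate survives restriction to any set. Recall from [1] the function
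$$\varphi_{S,\rho}(x):=\sup_{y\in S}\Big(\langle x,y\rangle-\frac{\|y\|^2}{2\rho}\Big)=\frac\rho2\|x\|^2-\frac1{2\rho}d_S^2(\rho x).$$

**Corollary 3.1** *Let $S\subset X$ be nonempty and $r\in\,]0,+\infty]$, and let $\rho>0$ be defined by $\frac1\rho-\rho=\frac1r$. The equation $f=(f+\psi_S)^{*,r}$ has exactly one solution. If $\rho S\subset S$, this solution is $\varphi_{S,\rho}$.*

**Proof.** Apply Theorem 3.1(b) to $g:=\psi_S+\frac1{2r}\|\cdot\|^2$. If $\rho S\subset S$, then $\varphi_{S,\rho}=\frac\rho2\|\cdot\|^2$ on $S$. Hence $\varphi_{S,\rho}+g=\psi_S+\frac1{2\rho}\|\cdot\|^2$, whose conjugate is $\varphi_{S,\rho}$. ■

The case $S=X$ is [1, Proposition 3.5]. The case $r=+\infty$ characterizes the Asplund function $\varphi_{S,1}$ ([3]) of an arbitrary nonempty set as the only solution of $f=(f+\psi_S)^*$.

**Remark 3.1** The inequality in Theorem 3.1(a) can be strict. Take $X=\mathbb R$ and $g(x):=x+\psi_{\mathbb Z}(x)$. Then $\sigma(g)=1$, but $\gamma\le0$, so $0$ is the only fixed point of $P$. We shall see that the inequality is never strict for $g\in\Gamma_0(X)$. ■

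## 4 Convex weights and classification of fixed points

Throughout this section, $g\in\Gamma_0(X)$ and $p$ denotes the element of minimal norm of the closure of $\operatorname{dom}g^*$. By (C), we have $-\inf(g+s\|\cdot\|)=\inf_{\|q\|\le s}g^*(q)$, and therefore
$$\sigma:=\sigma(g)=d(0,\operatorname{dom}g^*)=\|p\|<+\infty.$$
By Lemma 3.1 and (B), $\operatorname{Fix}(g)$ is the set of continuous convex functions $f:X\to\mathbb R$ such that $f^*=f+g$.

Using (3.3) twice, we see that every fixed point $w$ of $P$ satisfies
$$w(x)\le\ell(x,z)+w(z)\quad\text{for all }x,z\in D,\tag{4.1}$$
where $\ell(x,z):=\sup_{y\in D}\big(\gamma(x,y)-\gamma(y,z)\big)$. In terms of the Fenchel-Young gap $F(x,q):=g(x)+g^*(q)-\langle q,x\rangle\ge0$, a direct computation gives
$$\begin{aligned}\ell(x,z)&=\tfrac12\big(g(x)+g(z)\big)+g^*(x-z)+\tfrac12\big(\|z\|^2-\|x\|^2\big)\\&=\tfrac12\big(F(x,x-z)+F(z,x-z)\big)\ \ge\ 0.\end{aligned}\tag{4.2}$$
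We also note that
$$F(x,q)-F(z,q)=g(x)-g(z)-\langle q,x-z\rangle\quad\text{for all }x,z\in D,\ q\in\operatorname{dom}g^*.\tag{4.3}$$
Inequality (4.1) leads to the following notion.

**Definition 4.1** *A ray of $g$ with origin $x_0$ is a sequence $\xi=(x_k)_{k\ge0}$ in $D$ such that*
$$L(\xi):=\sum_{k\ge0}\ell(x_k,x_{k+1})<+\infty .$$
*We denote by $\mathcal R$ the set of rays and by $\xi^{(j)}$ the shifted ray $(x_{k+j})_{k\ge0}$.*

By (4.2), $L$ is a discrete form of the Brezis-Ekeland functional [6] of the gradient flow of $g$. The idea of representing solutions through their limits along such sequences is borrowed from the max-plus Martin boundary of M. Akian, S. Gaubert and C. Walsh [2]. For proximal sequences, the first limit in (c) below is contained in a theorem of A. Pazy [12].

**Lemma 4.1** *The following hold.*

(a) *Every sequence with $x_0\in D$ and $x_{k+1}=\operatorname{prox}_g(x_k)$ is a ray, and $\mathcal R$ is convex.*

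(b) *For rays $\xi=(x_k)$ and $\eta=(y_k)$, the limits $\lim_k\|x_k-y_k\|$ and $\gamma_\infty(\xi,\eta):=\lim_k\gamma(x_k,y_k)$ exist in $\mathbb R$, and*
$$\gamma(x_0,y_0)\le L(\xi)+L(\eta)+\gamma_\infty(\xi,\eta).$$

(c) *For such rays, $x_k-x_{k+1}\to p$ and $g(x_k)-g(y_k)-\langle p,x_k-y_k\rangle\to0$.*

**Proof.** We write $q_k:=x_k-x_{k+1}$ throughout.

(a) For a proximal sequence, $q_k\in\partial g(x_{k+1})$, that is, $F(x_{k+1},q_k)=0$. By (4.2) and (4.3),
$$2\ell(x_k,x_{k+1})=g(x_k)-g(x_{k+1})-\|q_k\|^2<+\infty.$$
For $k\ge1$ we have $q_{k-1}\in\partial g(x_k)$, so this quantity is at most
$$\langle q_{k-1},q_k\rangle-\|q_k\|^2\le\tfrac12\big(\|q_{k-1}\|^2-\|q_k\|^2\big).$$
Hence the sequence is a ray.

Now let $z_k:=(1-\alpha)x_k+\alpha y_k$ for two rays $\xi,\eta$ and $\alpha\in[0,1]$. The first two terms in the first line of (4.2) are jointly convex in $(x,z)$, and the last one telescopes. Since
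$$\|z_k\|^2=(1-\alpha)\|x_k\|^2+\alpha\|y_k\|^2-\alpha(1-\alpha)\|x_k-y_k\|^2,$$
we get, for every $n$,
$$\sum_{k<n}\ell(z_k,z_{k+1})\le(1-\alpha)L(\xi)+\alpha L(\eta)+\tfrac12\alpha(1-\alpha)\|x_0-y_0\|^2 .$$

(b) The definition of $\ell$ gives
$$\gamma(x_k,y_k)\le\gamma(y_k,x_{k+1})+\ell(x_k,x_{k+1})\le\gamma(x_{k+1},y_{k+1})+\ell(y_k,y_{k+1})+\ell(x_k,x_{k+1}).$$
By (E), $\gamma_\infty(\xi,\eta)$ exists in $]-\infty,+\infty]$ and satisfies the stated inequality. The same is true of $\gamma_\infty(\eta,\xi)$. Since $\gamma(x_k,y_k)+\gamma(y_k,x_k)=-\|x_k-y_k\|^2\le0$, both limits are finite and $\|x_k-y_k\|$ converges.

(c) By (4.2), $q_k\in\operatorname{dom}g^*$, and both $F(x_k,q_k)$ and $F(x_{k+1},q_k)$ tend to $0$. By (b) applied to $\xi$ and $\xi^{(1)}$, the sequence $\|q_k\|$ has a finite limit $s$. Then (4.3) gives $g(x_k)-g(x_{k+1})\to s^2$. For any $q\in\operatorname{dom}g^*$, the Fenchel-Young inequality yields
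$$g(x_0)-g(x_n)\le g(x_0)+g^*(q)+\|q\|\Big(\|x_0\|+\sum_{k<n}\|q_k\|\Big).$$
Dividing by $n$ and passing to the limit, we obtain $s^2\le\|q\|s$. Thus $s\le\|p\|$. As $p$ is the projection of $0$ on a closed convex set containing $q_k$, we have $\|q_k-p\|^2\le\|q_k\|^2-\|p\|^2$, and so $q_k\to p$.

Finally, (4.3) and $F(y_k,q_k)\ge0$ give
$$g(x_k)-g(y_k)-\langle p,x_k-y_k\rangle\le F(x_k,q_k)+\|q_k-p\|\,\|x_k-y_k\|\to0 .$$
Exchanging $\xi$ and $\eta$ completes the proof. ■

Suppose now that $\sigma>0$. All rays then escape to infinity with the same asymptotic velocity $-p$, and we can record their relative positions. Fix a ray $(o_k)$ and let $Q$ be the orthogonal projection on $p^\perp$. By Lemma 4.1(b), (c) and (3.1), the sequences $\langle p,x_k-y_k\rangle$ and $\|Q(x_k-y_k)\|$ converge for any two rays. We set
$$t(\xi):=\frac1\sigma\lim_k\langle p,x_k-o_k\rangle .$$
By polarization, $\lim_k\langle u_k,v_k\rangle$ is a well-defined positive semidefinite form on the linear span of the sequences $(Q(x_k-o_k))_k$, $\xi\in\mathcal R$. The quotient of this span by the null space of the form is a pre-Hilbert space. We denote by $c(\xi)$ the class of $(Q(x_k-o_k))_k$ in it.

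The maps $t$ and $c$ are affine on $\mathcal R$, so $C_g:=c(\mathcal R)$ is a nonempty convex set. Since $\|c(\xi)-c(\eta)\|=\lim_k\|Q(x_k-y_k)\|$, this set does not depend on $(o_k)$, up to isometry. Lemma 4.1(c) gives
$$t(\xi^{(1)})=t(\xi)-\sigma,\qquad c(\xi^{(1)})=c(\xi),\tag{4.4}$$
and, with $\tau:=t(\xi)-t(\eta)$,
$$\gamma_\infty(\xi,\eta)=\tfrac12\tau(\sigma-\tau)-\tfrac12\|c(\xi)-c(\eta)\|^2.\tag{4.5}$$

**Definition 4.2** *Assume that $\sigma>0$. For $t\in\mathbb R$, put $\lambda(t):=\frac12\rho(\sigma-\rho)$ with $\rho:=d(t,\sigma\mathbb Z)$. The cylinder at infinity of $g$ is the set $M_g:=(\mathbb R/\sigma\mathbb Z)\times C_g$, endowed with the function*
$$\Lambda\big((t,c),(t',c')\big):=\lambda(t-t')-\tfrac12\|c-c'\|^2 .$$
*The endpoint of a ray $\xi$ is $\pi\xi:=(t(\xi)\bmod\sigma,\ c(\xi))\in M_g$.*

The function $\rho\mapsto\frac12\rho(\sigma-\rho)$ is concave and increasing on $[0,\sigma/2]$, and it vanishes at $0$. Hence $\lambda(t-t')$ is a metric on the circle $\mathbb R/\sigma\mathbb Z$, of diameter $\sigma^2/8$.

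By (4.4), shifting a ray does not change its endpoint. The rays $(1-\alpha)\xi+\alpha\xi^{(1)}$, $\alpha\in[0,1]$, show that $\pi$ maps $\mathcal R$ onto $M_g$. Moreover, $\lambda(\tau)$ is the maximum of $\frac12\tau'(\sigma-\tau')$ over $\tau'\in\tau+\sigma\mathbb Z$, so (4.4) and (4.5) give
$$\Lambda(\pi\xi,\pi\eta)=\max_{i,j\ge0}\gamma_\infty(\xi^{(i)},\eta^{(j)}).\tag{4.6}$$
Combined with Lemma 4.1(b), this yields
$$\gamma(x_0,y_0)\le L(\xi)+L(\eta)+\Lambda(\pi\xi,\pi\eta).\tag{4.7}$$

The next lemma recovers a fixed point from its limits along rays.

**Lemma 4.2** *Let $w$ be a fixed point of $P$. For every ray $\xi=(x_k)$, the limit $\widehat w(\xi):=\lim_kw(x_k)$ exists in $[0,+\infty]$, and*
$$w(x_0)\le L(\xi)+\widehat w(\xi).$$
*Every point of $D$ is the origin of a ray for which equality holds.*

**Proof.** The first assertion follows from (4.1) and (E).

Let $f\in\operatorname{Fix}(g)$ correspond to $w$, so that $f^*=f+g$. Take $z_0\in D$ and $z_1\in\partial f(z_0)$. Whenever $z_{j+1}\in\partial f(z_j)$, facts (B) and (C) give $z_j\in\partial f(z_{j+1})+\partial g(z_{j+1})$. We can thus construct inductively a sequence $(z_j)$ in $D$ such that
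$$z_{j+1}\in\partial f(z_j)\quad\text{and}\quad z_j-z_{j+2}\in\partial g(z_{j+1})\quad\text{for all }j\ge0.$$
The first inclusion reads $f(z_j)+f(z_{j+1})+g(z_{j+1})=\langle z_j,z_{j+1}\rangle$, that is,
$$w(z_j)+w(z_{j+1})=\gamma(z_j,z_{j+1}).$$
The second one says that the supremum defining $\ell(z_j,z_{j+2})$ is attained at $z_{j+1}$. Therefore
$$\ell(z_j,z_{j+2})=\gamma(z_j,z_{j+1})-\gamma(z_{j+1},z_{j+2})=w(z_j)-w(z_{j+2}).$$
Since $w\ge0$, the sequence $(z_{2k})_k$ is a ray with the required property. ■

We are now in a position to describe all the fixed points.

**Theorem 4.1** *Let $g\in\Gamma_0(X)$ with $\sigma(g)>0$. For every $f\in\operatorname{Fix}(g)$, the formula*
$$\omega_f(\pi\xi):=\lim_k\big(f(x_k)-b(x_k)\big),\qquad\xi=(x_k)\in\mathcal R,$$
*defines an extremal function on $M_g$. The map $f\mapsto\omega_f$ is an isometry from $\operatorname{Fix}(g)$ onto $\mathcal E(M_g,\Lambda)$. Its inverse is determined by*
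$$f(x)=\frac{\|x\|^2-g(x)}2+\min\big\{L(\xi)+\omega_f(\pi\xi):\ \xi\in\mathcal R,\ x_0=x\big\}\quad\text{for all }x\in D.\tag{4.8}$$

**Proof.** By Lemma 3.1, we may work with $w=f|_D-b$.

*Step 1: the limit function is extremal.* Fix a ray $\xi=(x_k)$ and put
$$m:=\sup_{\eta\in\mathcal R}\big(\Lambda(\pi\xi,\pi\eta)-\widehat w(\eta)\big)\le\frac{\sigma^2}8 .$$
Given $y\in D$, Lemma 4.2 provides a ray $\eta$ with origin $y$ such that $w(y)=L(\eta)+\widehat w(\eta)$. Applying (4.7) to $\xi^{(k)}$ and $\eta$, we get
$$\gamma(x_k,y)-w(y)\le L(\xi^{(k)})+\Lambda(\pi\xi,\pi\eta)-\widehat w(\eta)\le L(\xi^{(k)})+m .$$
Taking the supremum over $y$ and letting $k\to\infty$ gives $\widehat w(\xi)\le m$. In particular, $\widehat w$ is finite on $\mathcal R$.

On the other hand, for any ray $\eta=(y_k)$ we have $w(x_{k+i})+w(y_{k+j})\ge\gamma(x_{k+i},y_{k+j})$. By (4.6), it follows that $\widehat w(\xi)+\widehat w(\eta)\ge\Lambda(\pi\xi,\pi\eta)$. Thus $\widehat w(\xi)=m$.

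This equality shows that $\widehat w(\xi)$ depends only on $\pi\xi$. Since $\pi$ is onto, it also shows that $\omega_f$ is defined on all of $M_g$ and is extremal.

*Step 2: the map is isometric.* Formula (4.8) is now Lemma 4.2. It gives $\|w_1-w_2\|_\infty\le\|\omega_{f_1}-\omega_{f_2}\|_\infty$ for any two fixed points. The reverse inequality follows from the definition of $\omega_f$ as a limit.

*Step 3: the map is onto.* Let $\omega\in\mathcal E(M_g,\Lambda)$ and set
$$h(x):=\inf\{L(\xi)+\omega(\pi\xi):\ \xi\in\mathcal R,\ x_0=x\},\qquad x\in D.$$
By Lemma 4.1(a), $h\in W$. By (4.7) and the extremality of $\omega$, we have $h(x)+h(y)\ge\gamma(x,y)$ for all $x,y\in D$. Hence $Ph\le h$.

Next, let $\xi$ be a ray with origin $x$. Since $Ph(y)\ge\gamma(y,x_1)-h(x_1)$ for all $y\in D$, we obtain
$$P^2h(x)\le\ell(x,x_1)+h(x_1)\le\ell(x,x_1)+L(\xi^{(1)})+\omega(\pi\xi^{(1)})=L(\xi)+\omega(\pi\xi).$$
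Hence $P^2h\le h$, and the interval $[Ph,h]$ is invariant. By Lemma 3.3, it contains a fixed point $w=f|_D-b$. For every ray $\xi=(x_k)$,
$$w(x_k)\le h(x_k)\le L(\xi^{(k)})+\omega(\pi\xi),$$
so $\omega_f\le\omega$. Both functions are extremal, hence they are equal. ■

The exact diameter and the uniqueness criterion follow.

**Theorem 4.2** *Every $g\in\Gamma_0(X)$ can be written as $g=f^*-f$ with $f:X\to\mathbb R$ convex and continuous. Moreover, the following hold.*

(a) *The diameter of $\operatorname{Fix}(g)$ is attained, and*
$$\operatorname{diam}\operatorname{Fix}(g)=\tfrac18\,d(0,\operatorname{dom}g^*)^2 .$$

(b) *The function $f$ is unique if and only if $0$ lies in the closure of $\operatorname{dom}g^*$.*

(c) *If $X=\mathbb R$ and $\sigma:=\sigma(g)>0$, then $\operatorname{Fix}(g)$ is isometric to the injective hull of the circle $\mathbb R/\sigma\mathbb Z$ endowed with the metric $\lambda(t-t')$.*

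**Proof.** Existence, the upper bound in (a), and the case $\sigma=0$ come from Theorem 3.1. Let $\sigma>0$, and for $a\in\mathbb R$ put $\omega_a(t,c):=\lambda(t-a)$. By the triangle inequality,
$$\omega_a(t,c)+\omega_a(t',c')\ge\lambda(t-t')\ge\Lambda\big((t,c),(t',c')\big),$$
with equality throughout for $(t',c')=(a,c)$. So $\omega_a$ is extremal. Since $\omega_{\sigma/2}-\omega_0$ takes the value $\sigma^2/8$ at $t=0$, Theorem 4.1 gives (a), and (b) follows. If $X=\mathbb R$, then $Q=0$ and $C_g$ is a single point, which gives (c). ■

**Example 1** Let $g=\langle p,\cdot\rangle$ with $p\neq0$. The rays are the sequences $(x-kp)_k$, and they all have $L=0$. Hence $C_g$ is isometric to $p^\perp$.

Take for instance $X=\mathbb R$, $p=1$ and $o_k=-k$. The constant extremal function $\frac1{16}$ gives the quadratic solution $\frac12x(x-1)+\frac1{16}$ of $f^*(x)=f(x)+x$. The extremal function $\lambda$ gives the piecewise affine solution which interpolates $\frac12x(x-1)$ at the integers. ■

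**Example 2** Let $2\le\dim X<\infty$ and $g(x)=\langle p,x\rangle+h(Qx)$, where $p\ne0$ and $h\in\Gamma_0(p^\perp)$ has a nonempty set $Z$ of minimizers. If $(x_k)$ is a ray of $g$, then $(Qx_k)$ is a ray of $h$, and so is every constant sequence in $Z$.

By Lemma 4.1 applied to $h$, we have $h(Qx_k)\to\min h$, and $\|Qx_k-z\|$ converges for each $z\in Z$. Thus $(Qx_k)$ has a cluster point in $Z$ and converges to it. Every $z\in Z$ is obtained in this way, from the ray $(z-kp)_k$. Hence $C_g$ is isometric to $Z$. Taking $h=\psi_Z$, we see that every nonempty finite-dimensional closed convex set occurs as $C_g$. ■

## 5 Weights with superlinear decrease

We first show that, in infinite dimensions, the linear lower bound in Theorem 3.1 cannot be relaxed to a superlinear one, however slowly it grows. The construction encodes in a prox-regular set a numerical variant of S. Yablo's paradox [16].

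**Theorem 5.1** *Assume that $X$ is infinite-dimensional. Let $r\in\,]0,+\infty[$ and let $\theta:[0,+\infty[\to[0,+\infty[$ satisfy $\theta(t)/t\to+\infty$ as $t\to+\infty$. Then there is a lower semicontinuous weight $g\ge-\theta(\|\cdot\|)$, with $r$-prox-regular domain, such that $\operatorname{Fix}(g)=\emptyset$.*

**Proof.** Replacing $\theta(t)$ by $\min\{\theta(t),t^{3/2}\}$, we may assume that every weight $g\ge-\theta(\|\cdot\|)$ satisfies (3.2).

*Step 1: parameters.* For $j\ge1$, let
$$\kappa_j:=\inf_{t\ge j}\frac{\theta(t)}t,\qquad d_j:=\max\{1,2r,\kappa_j/3\},$$
and let $d_0:=d_1$. The sequence $(d_j)$ is nondecreasing and tends to $+\infty$. For $j\ge1$, put
$$t_j:=\sum_{k=0}^{j-1}d_k,\qquad N_j:=d_{j-1}d_j,\qquad G_j:=\sum_{k=1}^{j-1}\big(d_k^2+N_k+N_{k+1}\big).$$
Then $t_j\ge j$ and $G_j\le3d_jt_j$. For $1\le i<j$, the number
$$\Delta_{ij}:=G_j-G_i-N_i-N_j-(t_j-t_i)^2=\sum_{k=i}^{j-1}d_k^2+2\sum_{k=i+1}^{j-1}d_{k-1}d_k-\Big(\sum_{k=i}^{j-1}d_k\Big)^2$$
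is nonpositive, and it vanishes when $j-i\le2$. Finally, let $K_n:=N_{3n}/6$ for $n\ge1$. This sequence is nondecreasing and tends to $+\infty$.

*Step 2: a directed graph.* For each $n\ge1$, take the following vertices:

- $A_{n,m}$ for $m\ge n$, of level $3n$;
- $H_n$, of level $3n+1$;
- $B_{n,m}$ for $m>n$, of level $3n+2$.

The *arrows of index $n$* are
$$A_{n,n}\to H_n,\qquad H_n\to B_{n,m},\qquad A_{n,m}\to B_{n,m},\qquad B_{n,m}\to A_{n+1,m}\qquad(m>n).$$
Each arrow raises the level by $1$ or $2$. The *blocks of index $n$* are the sets
$$\{A_{n,n},H_n\},\qquad\{H_n\}\cup\{B_{n,k}:k>n\},\qquad\{A_{n,m},B_{n,m}\},\qquad\{B_{n,m},A_{n+1,m}\}\qquad(m>n).$$
Two vertices of different levels lie in a common block if and only if an arrow joins them. In that case the block is unique, and it has the same index as the arrow. A vertex of level $j$ lies in at most three blocks, and their indices $n$ satisfy $3n\le j$.

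*Step 3: the weight.* Choose an orthonormal family in $X$ consisting of a vector $e_0$, a vector $e_J$ for each block $J$, and a vector $e_v$ for each vertex $v$. Write $n(J)$ for the index of $J$. For a vertex $v$ of level $j$, define
$$x_v:=t_je_0+\sum_{J\ni v}\sqrt{K_{n(J)}}\,e_J+\beta_ve_v,\qquad\text{where }\ \beta_v^2:=N_j-\sum_{J\ni v}K_{n(J)}\ge\frac{N_j}2\ge2r^2 .$$
Distinct vertices give points at distance at least $2r$. So the set $D$ of all the points $x_v$ is closed and $r$-prox-regular.

For large $j$, we have $\theta(\|x_v\|)\ge\kappa_jt_j=3d_jt_j\ge G_j$. Hence, for a suitable constant $c_0\geq0$, the lower semicontinuous weight defined by
$$g(x_v):=c_0-G_j\quad(v\text{ of level }j),\qquad g:=+\infty\ \text{ on }X\setminus D$$
satisfies $g\ge-\theta(\|\cdot\|)$.

Let $u$ and $v$ have levels $i$ and $j$. If $j\le i$, then $\gamma(x_u,x_v)\le0$. If $i<j$, then
$$\gamma(x_u,x_v)=\tfrac12\Delta_{ij}+\sum_{J\ni u,v}K_{n(J)}.$$
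Consequently, $\gamma(x_u,x_v)=K_n$ if $u\to v$ is an arrow of index $n$, and $\gamma(x_u,x_v)\le0$ in all other cases.

*Step 4: there is no fixed point.* Suppose that $Pw=w$, and identify each vertex $v$ with $x_v$. Put $a_m:=w(A_{m,m})$. For $m>n$, we have
$$w(B_{n,m})=\big(K_n-w(A_{n+1,m})\big)^+,\qquad w(A_{n,m})=K_n-w(B_{n,m})=\min\{K_n,w(A_{n+1,m})\}.$$
Since $(K_n)$ is nondecreasing, it follows that $K_n-w(B_{n,m})=\min\{K_n,a_m\}$. Hence $w(H_n)=\sup_{m>n}\min\{K_n,a_m\}$, and therefore
$$a_n=K_n-w(H_n)=\Big(K_n-\sup_{m>n}a_m\Big)^+\quad\text{for all }n\ge1 .$$
If $(a_n)$ is bounded, this formula gives $a_n\to+\infty$. If $(a_n)$ is unbounded, it gives $a_n=0$ for all $n$. Both conclusions are absurd, so $\operatorname{Fix}(g)=\emptyset$ by Lemma 3.1. ■

**Remark 5.1** The assumption on the dimension is needed: if $\dim X<\infty$, every weight satisfying (3.2) has a fixed point.

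Indeed, the convex functions $f$ with $T_g(T_gb)\le f\le T_gb$ form a nonempty convex set, which is compact for locally uniform convergence. Since $b\le T_gb$ on $D$, the map $f\mapsto T_g(\max\{f|_D,b\})$ sends this set into itself. It is continuous because, by (3.2), for $x$ in a bounded set the supremum can be restricted to a bounded set of points $y$ independent of $f$. The Schauder-Tychonoff theorem provides a fixed point $f$ of this map, and then $(f|_D-b)^+$ is a fixed point of $P$.

We do not know whether every lower semicontinuous weight on a finite-dimensional space has a fixed point. ■

The simplest weights with superlinear decrease are those of the $r$-conjugates with $r<0$. For them, uniqueness fails in every dimension.

**Proposition 5.1** *Each of the equations*
$$f=\Big(f+\frac1{2r}\|\cdot\|^2\Big)^*\quad(-\infty<r<0),\qquad\qquad f=\tau f^*\quad(\tau>0,\ \tau\ne1)$$
*has a continuum of continuous convex solutions at infinite mutual distances.*

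**Proof.** Let $\mu>1$. Define $u:[0,+\infty[\to\mathbb R$ by $u(0):=0$ and
$$u(s):=(1+\mu)\mu^ks-\mu^{2k+1}\quad\text{for }s\in[\mu^k,\mu^{k+1}],\ k\in\mathbb Z.$$
The function $u$ is convex and increasing. It satisfies $u(s)\ge s^2$, with equality at $0$ and at the points $\mu^k$.

Put $f:=\frac{\mu^2}{1+\mu}u(\|\cdot\|)$. Its radial slope on $[\mu^k,\mu^{k+1}]$ is $\mu^{k+2}$. Thus, for $\|y\|\in[\mu^k,\mu^{k+1}]$, the supremum defining $f^*(y)$ is attained at $\mu^{k-1}y/\|y\|$, and
$$f^*(y)=\mu^{k-1}\|y\|-\frac{\mu^{2k}}{1+\mu}=\frac{u(\|y\|)}{\mu(1+\mu)}.$$
So $f$ solves the second equation for $\tau=\mu^3$, and $f^*$ solves it for $\tau=\mu^{-3}$.

For the first equation, choose $\mu>1$ such that $\beta:=\frac{\mu^3-1}{\mu(1+\mu)}$ equals $-\frac1{2r}$. Then
$$f-\beta\|\cdot\|^2=f^*+\beta\big(u(\|\cdot\|)-\|\cdot\|^2\big)\ge f^*,$$
with equality at $0$ and on the spheres of radii $\mu^k$. The supremum defining $f^{**}(x)=f(x)$ is always attained at such a point. Hence $(f-\beta\|\cdot\|^2)^*=f$.

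Both equations are invariant under the scalings $h\mapsto a^2h(\cdot/a)$. For $a\in[1,\mu[$, the rescaled solutions are distinct, since their radial slopes jump exactly at the radii $a\mu^k$. They all satisfy $h(\mu x)=\mu^2h(x)$, so their differences are unbounded. ■

We end with the question left open in [8, Section 15]. The sufficiency of the condition below is [8, Theorem 3.1(c)]. The necessity and the diameter formula are the new parts.

**Corollary 5.1** *Let $E$ be a continuous, invertible, self-adjoint and positive definite operator on $X$. Let $\tau>0$, $c,v\in X$ and $\beta\in\mathbb R$. The equation*
$$f(x)=\tau f^*(Ex+c)+\langle v,x\rangle+\beta\quad\text{for all }x\in X$$
*has exactly one solution if and only if $\tau=1$ and $c=v$. For $\tau=1$, its solution set has diameter $\frac18\langle E^{-1}(v-c),v-c\rangle$.*

**Proof.** Passing to the equivalent inner product $\langle E\cdot,\cdot\rangle$ replaces $(E,c,v)$ by $(I,E^{-1}c,E^{-1}v)$. We may thus assume that $E=I$.

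If $\tau=1$, then $f$ is a solution if and only if $f-\langle v,\cdot\rangle-\beta/2$ belongs to $\operatorname{Fix}(\langle v-c,\cdot\rangle)$. Theorem 4.2 gives the conclusion.

If $\tau\ne1$, put $a:=(v-c)/(1-\tau)$ and write
$$f(x)=h(x-a)+\langle a+c,x\rangle+\kappa,\qquad\text{where }\ \kappa:=\frac{\beta-\tau\|a\|^2}{1+\tau}.$$
Then $f^*(x+c)=h^*(x-a)+\langle a,x-a\rangle-\kappa$, and the equation becomes $h=\tau h^*$. By Proposition 5.1, it has infinitely many solutions. ■
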